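\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\def\P{{\mathbb P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Detecting the last of many change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Bayesian detection of the last of $n$ independent change-points, each observed through its own Brownian motion or L\'evy process. The problem has a phase transition as $n\to\infty$: the observations are asymptotically worthless if and only if their Kullback--Leibler rate is at most the rate of the change-points. In this phase, our main result reduces the $n$-dimensional problem to a one-dimensional stopping problem. For Brownian motion we deduce five regimes for the value of the observations, with exact asymptotics in each.
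\end{abstract}

\maketitle

\section{Introduction}

The detection problem of Shiryaev \cite{S} concerns a Brownian motion that acquires a drift at an unobserved exponential time. Ekstr\"om and Wang \cite{EW} considered $n$ such processes observed in parallel. To recall their model, let $\theta_1,\dots,\theta_n$ be independent and exponential with rate $\lambda$, and let
\[X^i_t=\mu(t-\theta_i)^++W^i_t\]
with independent Brownian motions $W^i$. Their problem (QD2) is to detect the {\em last} change-point $\Theta=\max_i\theta_i$, that is, to announce that a change has reached every unit of a system. For a constant $c>0$, its cost is
\begin{equation}\label{V}
V_n=\inf_\tau\left\{\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+]\right\},
\end{equation}
where $\tau$ is a stopping time of the observations.

This is an $n$-dimensional stopping problem. It is shown in \cite{EW} that its cost function is concave in each variable, which yields monotone stopping boundaries. That leaves open how large the cost is, and how much the observations contribute to it. We answer these questions for large $n$. Let $V_n^0$ be the cost of the best deterministic time, and call $\Delta_n=V_n^0-V_n$ the {\em gain}. We allow general L\'evy observations, and we write $I$ for the Kullback--Leibler divergence per unit time of the pre-change law from the post-change law. In the Brownian case, $I=\mu^2/2$.

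{\bf The threshold:} We have $\Delta_n\to0$ if and only if $I\le\lambda$ (Theorem~\ref{threshold}). In that case, even the entire infinite record of observations is asymptotically independent of $\Theta$. If $I>\lambda$, then the gain has a positive limit, described by a Poisson system of streams. The heuristic reason is that $\Theta\approx\lambda^{-1}\log n$, and a stream that changed early imitates an unchanged one up to time $t$ with probability about $e^{-It}$. The last stream is thus hidden among about $n^{1-I/\lambda}$ imitators.

{\bf The size of the gain:} For $I\le\lambda$, the gain is asymptotically equal to the sum of the gains from observing the streams one at a time (Theorem~\ref{main}). For Brownian motion, with $\gamma=\mu^2/\lambda$, this gives
\[\Delta_n\sim C(\gamma,c/\lambda)\times\begin{cases}
1&\gamma>2,\\
(\log n)^{-1/2}&\gamma=2,\\
n^{-(2-\gamma)^2/(8\gamma)}(\log n)^{-3/2}&2/3<\gamma<2,\\
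n^{-1/3}(\log n)^{-1/2}&\gamma=2/3,\\
n^{-(1-\gamma)}&\gamma<2/3.
\end{cases}\]
The last two constants are elementary (Theorem~\ref{five}). The other three are expressed through stopping problems that we do not solve in closed form.

{\bf Intermediate change-points:} The same threshold governs the $r$th last change-point when $r\to\infty$ and $r/n\to0$. Here we find the asymptotic cost and an asymptotically optimal rule explicitly, on both sides of the threshold (Theorem~\ref{inter}).

Earlier exact results in several dimensions concern the {\em first} of several change-points \cite{BP}, or a single change-point that affects several sources \cite{DPS} or an unknown coordinate \cite{EP}. In the asymptotic Bayesian theory of \cite{TV}, the false alarm probability tends to zero, and the rate of the prior is added to the opposite Kullback--Leibler number, so no threshold appears. For many streams, \cite{XS} and \cite{C} treat a common change-point in a subset of the streams, while \cite{CL} treats independent change-points with one alarm per stream; see \cite{HK} for a recent survey. The advantage of sequential over fixed-time rules for one Brownian motion is studied in \cite{DEW}. We know of no earlier result on \eqref{V} for large $n$.

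Two ingredients have well-known relatives. The threshold marks the failure of a law of large numbers, as for the sums of random exponentials in \cite{BBM}. The five rates are those of exponential functionals, familiar from random environments, see \cite{KT}, \cite{BH} and \cite{LX}. What is new here is that the $n$-dimensional stopping problem is governed by such a functional.

Section~\ref{s2} contains the model, and Section~\ref{s3} the reduction to one stream. We derive the threshold in Section~\ref{s4}, the Brownian asymptotics in Section~\ref{s5}, and the result on intermediate change-points in Section~\ref{s6}.

\section{The set-up}\label{s2}

We choose the unit of time so that $\lambda=1$. For general $\lambda$, replace $c$ and $I$ below by $c/\lambda$ and $I/\lambda$.

The pairs $(\theta_i,X^i)$ are independent. Given $\theta_i$, the stream $X^i$ evolves as a L\'evy process with law $\P^i_0$ up to time $\theta_i$, and with law $\P^i_1$ afterwards. The usual filtration of $X=(X^1,\dots,X^n)$ is denoted $(\F_t)$. We drop the index $i$ when we consider a single stream.

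\begin{assumption}\label{ass}
The laws $\P_0^i$ and $\P_1^i$ are equivalent on finite time intervals, and the likelihood ratio process $L^i=d\P^i_1/d\P^i_0$ satisfies $\E^i_0[(L^i_1)^{-3}]\le\chi$. The laws may depend on $i$ and $n$, but the constant $\chi$ does not.
\end{assumption}

Under $\P_0$, the process $\log L$ is a L\'evy process, and $I:=-\E_0[\log L_1]$ is finite. The assumption covers the Brownian model. It also covers Poisson streams with intensities $\ell_0,\ell_1>0$, for which $I=\ell_1-\ell_0+\ell_0\log(\ell_0/\ell_1)$.

In Sections~\ref{s2} and \ref{s3}, constants $C$ depend only on $c$ and $\chi$, and $C_R$ may also depend on $R\ge1$. All stopping times have finite mean; by truncation, bounded ones give the same values.

Let
\[q_t=\P(\theta>t\,|\,\F_t),\qquad \xi_t=t+\log L_t,\qquad A_t=\int_0^te^{\xi_s}ds.\]
By Bayes' formula, the odds $\Phi=(1-q)/q$ satisfy
\begin{equation}\label{Phi}
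\Phi_t=e^{\xi_t}\Phi_0+\int_0^te^{\xi_t-\xi_s}ds.
\end{equation}
In \eqref{V} we have $q_0=1$ and $\Phi_0=0$. We also use the model {\em started at $q$}, in which $\theta=0$ with probability $1-q$ and $\theta$ is exponential otherwise. At any stopping time $\tau$, the events $\{\theta_i>\tau\}$ are conditionally independent given $\F_\tau$, with probabilities $q^i_\tau$.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] For any starting point $q>0$, the process $e^tq_t$ is a martingale. For $0\le s\le2R$, the ratio $Z=e^sq_{t+s}/q_t$ satisfies
\[\E[Z^4|\F_t]\le C_R,\qquad \E[(Z-1)^2|\F_t]\le C_R\sqrt s.\]
\item[(ii)] If $q_0=1$, then $\E[q_tf(q_t)]=e^{-t}\E_0\left[f\left(1/(1+A_t)\right)\right]$ for $f\ge0$.
\item[(iii)] If $q_0=1$, then $e^{2t}\E[q_t^2]$ is non-decreasing and $e^t\E[q_t^2]$ is non-increasing.
\end{itemize}
\end{lemma}

\begin{proof}
For $\F_{t+s}$-measurable $Y\ge0$ we have
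\begin{equation}\label{bias}
\E[q_{t+s}Y|\F_t]=\E[1_{\{\theta>t+s\}}Y|\F_t]=e^{-s}q_t\,\E_0[Y|\F_t].
\end{equation}
Taking $Y=1$ gives the martingale property. By \eqref{Phi}, $q_{t+s}/q_t\le1\vee(L_t/L_{t+s})$, so for $p\in\{2,4\}$,
\[\E[Z^p|\F_t]=\E_0[Z^{p-1}|\F_t]\le e^{(p-1)s}\E_0[1\vee L_s^{1-p}].\]
For $z\in[0,3]$ we have $\E_0[L_s^{-z}]=\E_0[L_1^{-z}]^s\in[1,\chi^s]$, and in particular $\E_0[(L_s^{-1}-1)^2]\le\chi^s-1$. This proves (i).

By time reversal, $\Phi_t$ and $A_t$ have the same law under $\P_0$ when $\Phi_0=0$, so (ii) follows from \eqref{bias}. The two claims in (iii) follow from (i) and (ii), respectively.
\end{proof}

Let $N_t$ be the number of streams with $\theta_i>t$. In the filtration generated by $X$ and the processes $1_{\{\theta_i\le t\}}$, the time $\Theta$ has intensity $1_{\{N_t=1\}}$. Hence the cost of a stopping time $\tau$ equals
\begin{equation}\label{rate}
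1-\E\left[\int_0^\tau a_t\,dt\right],\qquad a_t:=\P(N_t=1|\F_t)-c\,\P(N_t=0|\F_t).
\end{equation}
The mean $\E[a_t]=(1-e^{-t})^{n-1}\left(ne^{-t}-c(1-e^{-t})\right)$ changes sign once. The best deterministic time is therefore
\[t_n=\log(1+n/c),\qquad\text{and}\qquad V_n^0\to1-e^{-c}+c\int_c^\infty\frac{e^{-x}}x\,dx.\]
The size of the gain will be measured by
\[v=v(n):=\sum_{i=1}^nv_i,\qquad v_i:=\E[(q^i_{t_n})^2].\]
Note that $c^2n/(n+c)^2\le v\le c$.

\subsection{The one-stream problem}

Let $x_s=ce^{-s}$ and
\[\alpha_s=(x_s-c)e^{-x_s},\qquad w_s=(1+c-x_s)e^{-x_s},\qquad\kappa=\frac{e^{-c}}{2c}.\]
For one stream started at $q$, define
\begin{equation}\label{u}
u(q)=\sup_{\tau\ge0}\E_q\left[\int_0^\tau(\alpha_s+w_sq_s)\,ds\right].
\end{equation}
We write $u_i$ for the function that belongs to stream $i$. The integrand equals
\begin{equation}\label{onerate}
\alpha_s+w_sq_s=e^{-x_s}\left((x_s-c)(1-q_s)+q_s\right).
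\end{equation}
It is the rate \eqref{rate} at time $t_n+s$ when only one stream is observed and the number of other unchanged streams is Poisson with mean $x_s$.

\section{Properties of the gain}\label{s3}

In this section we measure time from $t_n$. Thus $q^i_s$, $a_s$ and $\F_s$ refer to the time $t_n+s$, for $s\ge-t_n$. We take $n$ so large that $n\ge c\vee2$ and $t_n\ge R$.

\subsection{Stability and linearisation}

Let $\Lambda(t)=-\int_0^t\alpha_s\,ds$. This function decreases on $(-\infty,0]$, increases to infinity on $[0,\infty)$, and satisfies
\begin{equation}\label{Lam}
\Lambda(t)\ge(1\wedge t^2)/C,\qquad\Lambda(t)=\tfrac12ce^{-c}t^2+O(|t|^3).
\end{equation}
For a process $D$, define
\[|D|_*=\sup_{|s|\le1}|D_s|+\int_{-t_n}^\infty|D_s|\,ds,\qquad\|D\|=\E[|D|_*^2]^{1/2},\]
and
\[\G(D)=\sup_{\tau\ge-t_n}\E\left[\int_0^\tau D_s\,ds-\Lambda(\tau)\right],\]
where the integral is oriented. By \eqref{rate}, $\Delta_n=\G(a-\alpha)$.

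\begin{lemma}\label{stab}
We have $0\le\G(D)\le C\|D\|^2$ and
\[|\G(D)-\G(D')|\le C\|D-D'\|\left(\|D\|+\|D'\|\right).\]
\end{lemma}

\begin{proof}
Taking $\tau=0$ shows that $\G\ge0$, so it suffices to consider stopping times with non-negative expected payoff. We have $|\int_0^\tau D_s\,ds|\le|D|_*(1\wedge|\tau|)$. By \eqref{Lam} and the Cauchy--Schwarz inequality, such stopping times therefore satisfy
\begin{equation}\label{conc}
\E[1\wedge\tau^2]\le C\|D\|^2.
\end{equation}
Both bounds follow by another use of the Cauchy--Schwarz inequality.
\end{proof}

If $D$ vanishes outside $[-R,R]$, then we may restrict to $\tau\in[-R,R]$. Such stopping times can be chosen separately on the cells of a finite partition $(E_j)$ in $\F_{-R}$. Consequently,
\begin{equation}\label{cells}
\G\Big(\sum_j1_{E_j}D^j\Big)=\sum_j\G(1_{E_j}D^j)
\end{equation}
whenever all the $D^j$ vanish outside $[-R,R]$.

Write $w^R=w1_{[-R,R]}$, $\bar q_s=\E[q^i_s]=x_s/(n+c)$ and
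\[D^R=w^R\sum_{i=1}^n(q^i-\bar q).\]

\begin{lemma}\label{lin}
We have $\|a-\alpha\|\le C\sqrt v$ and
\[\|a-\alpha-D^R\|\le C_R(v+1/n)+Ce^{-R/2}\sqrt v.\]
Moreover, $\|wq^i\|\le C\sqrt{v_i}$ and $\|(w-w^R)q^i\|\le Ce^{-R/2}\sqrt{v_i}$.
\end{lemma}

\begin{proof}
Let $p=1-\bar q$, and let $e_k$ be the $k$th elementary symmetric polynomial in the variables $q^i-\bar q$. The conditional generating function of $N$ is
\[\prod_i(1-q^i+zq^i)=\sum_k(z-1)^k(p+z\bar q)^{n-k}e_k.\]
Reading off the coefficients of $z^0$ and $z^1$ gives
\[a=\sum_{k=0}^ng_ke_k,\qquad g_k=(-1)^k\left((n-k)\bar q\,p^{n-k-1}-(k+c)p^{n-k}\right).\]
Here $g_0=\E[a]$. The inequality $0\le e^{-y}-(1-y/n)^n\le y^2e^{-y}/n$ for $y\in[0,n]$ gives $|g_0-\alpha|_*\le C/n$. On $[-R,R]$ we also have $|g_1-w|\le C_R/n$ and $|g_k|\le C_R+k$.

By independence, $e^{ks}e_k(s)$ is a martingale, and $\E[e_k(R)^2]\le v^k/k!$ by Lemma~\ref{basic}(iii). Doob's inequality yields
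\[\E\Big[\sup_{|s|\le R}e_k(s)^2\Big]\le4e^{4kR}v^k/k!.\]
Since $v\le c$, the terms with $k\ge2$ have total norm at most $C_Rv$ on $[-R,R]$.

It remains to treat $|s|>R$. Lemma~\ref{basic}(iii) gives
\begin{equation}\label{decay}
\E[(q^i_s)^2]\le(e^{-s}\vee e^{-2s})v_i.
\end{equation}
The rate $a$ is affine in each $q^i$. If $N'$ counts the unchanged streams other than $i$, then
\[\partial a_s/\partial q^i=(1+c)\P(N'_s=0|\F_s)-\P(N'_s=1|\F_s).\]
The second moment of this derivative is at most $C\,\P(N'_s\le1)\le Ce^{-x_s/8}$. By the Efron--Stein inequality and \eqref{decay},
\[\operatorname{Var}(a_s)\le Ce^{-x_s/8}(e^{-s}\vee e^{-2s})v\le Ce^{-|s|}v.\]
Integrating the square root of this bound over $|s|>R$ proves the estimate for $a-\alpha-D^R$. Taking $R=1$ then gives $\|a-\alpha\|\le C\sqrt v$.

Finally, \eqref{decay} gives $w_s^2\,\E[(q^i_s)^2]\le Ce^{-|s|}v_i$. Together with Doob's inequality on $[-1,1]$, this proves the last two bounds.
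\end{proof}

\subsection{Small perturbations}

If the noise is small, then only its value at time $0$ matters.

\begin{lemma}\label{small}
Let $e^sM_s$ be a c\`adl\`ag martingale on $[-R,R]$. Assume that, for some $b>0$ and $\zeta\in(0,1]$,
\[\E[M_R^2]\le C_Rb,\qquad\E[M_R^4]\le C_R\zeta b,\qquad\E[(e^sM_s-e^tM_t)^2]\le C_Rb\sqrt{|s-t|}.\]
Then $\left|\G(w^RM)-\kappa\E[M_0^2]\right|\le C_R\zeta^{1/9}b$.
\end{lemma}

\begin{proof}
Both terms are at most $C_Rb$, so we may assume that $\eta:=\zeta^{4/9}$ is small. Let $M^*=\sup_{|s|\le R}|M_s|$. By Doob's inequality,
\[\E[(M^*)^2]\le C_Rb,\qquad\E[(M^*)^2;M^*>\eta]\le C_R\zeta b/\eta^2,\]
and, for $h\le1$,
\begin{equation}\label{mod}
\E\Big[\sup_{|s|\le h}(M_s-M_0)^2\Big]\le C_Rb\sqrt h.
\end{equation}

For the upper bound we maximise $\int_0^twM\,ds-\Lambda(t)$ over $|t|\le R$ along each path. The maximum is at most $C_R(M^*)^2$. On $\{M^*\le\eta\}$, the expression can be positive only for $|t|\le C_R\eta$. In that range, \eqref{Lam} and $w_0=e^{-c}$ show that it is at most
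\[(\kappa+C_R\eta)\sup_{|s|\le C_R\eta}M_s^2.\]
Hence $\G(w^RM)\le\kappa\E[M_0^2]+C_R(\eta^{1/4}+\zeta/\eta^2)b$.

For the lower bound take
\[\tau=c^{-1}M_{-\eta}1_{\{|M_{-\eta}|\le c\eta\}}.\]
This is a stopping time, since $\tau\ge-\eta$ and $\tau$ is $\F_{-\eta}$-measurable. By \eqref{Lam} and \eqref{mod}, its expected payoff is at least
\[\kappa\E[M_{-\eta}^2;|M_{-\eta}|\le c\eta]-C_R\eta^{1/4}b\ge\kappa\E[M_0^2]-C_R(\eta^{1/4}+\zeta/\eta^2)b.\]
Since $\eta^{1/4}=\zeta/\eta^2=\zeta^{1/9}$, the result follows.
\end{proof}

\begin{lemma}\label{ulem}
The function $u$ is convex, $q^2/C\le u(q)\le Cq^2$, and $u(q)\sim\kappa q^2$ as $q\to0$. Moreover, $\G(wq^i)=\E[u_i(q^i_0)]$.
\end{lemma}

\begin{proof}
In \eqref{u} we may replace $q_s$ by $1_{\{\theta>s\}}$. The payoff of a fixed rule is then affine in $q$, so $u$ is convex. A deterministic time $t\le1$ has payoff
\[e^{-c}(qt-ct^2/2)+O(qt^2+t^3).\]
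Taking $t$ to be a small multiple of $q$ gives $u(q)\ge q^2/C$. Taking $t=q/c$ gives $u(q)\ge(\kappa-o(1))q^2$.

For the upper bound, choose $T$ with $\Lambda(T)\ge2$. By \eqref{onerate}, the integrand in \eqref{u} is at most $q_s$, and $\E[\int_T^\infty q_s\,ds|\F_T]=q_T\le1$. Thus
\[u(q)\le\E_q\left[\sup_{t\le T}\Big(\int_0^tw_sq_s\,ds-\Lambda(t)+1_{\{t=T\}}\Big)\right].\]
The supremum is bounded by $C$, and $\Lambda(t)-1_{\{t=T\}}\ge t^2/C$ on $[0,T]$. By Lemma~\ref{basic}(i), the event $\{\sup_{s\le T}q_s>\eta\}$ has probability at most $Cq^4/\eta^4$. On its complement we argue as in the upper bound of Lemma~\ref{small}, with $b=q^2$. For small $\eta$ this gives
\[u(q)\le(\kappa+C\eta^{1/4})q^2+Cq^4/\eta^4,\]
which proves both upper estimates.

Finally, \eqref{onerate} is non-negative for $s\le0$, so in $\G(wq^i)$ we may replace $\tau$ by $\tau\vee0$. The other streams are independent of stream $i$, so the Markov property at time $0$ gives the last claim.
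\end{proof}

\subsection{Reduction to one stream}

We now state our main result, in the original time scale.

\begin{theorem}\label{main}
Under Assumption~\ref{ass} we have $\Delta_n\le Cv(n)$ for large $n$, and every stopping time that is at least as good as $t_n$ satisfies $\E[1\wedge(\tau-t_n)^2]\le Cv(n)$. If $v(n)\to0$, then
\begin{equation}\label{add}
\Delta_n=\sum_{i=1}^n\E\left[u_i(q^i_{t_n})\right]+o(v(n))+O(1/n).
\end{equation}
The sum lies between $v(n)/C$ and $Cv(n)$. In particular, it is asymptotically equal to $\Delta_n$ if also $nv(n)\to\infty$.
\end{theorem}

\begin{proof}
The first two claims follow from Lemmas~\ref{stab} and \ref{lin} and \eqref{conc}. The bounds on the sum follow from Lemma~\ref{ulem}. To prove \eqref{add}, we again measure time from $t_n$. Fix $R\ge1$ and $\varepsilon\in(0,1/2)$. Below, the symbols $O$ and $o$ may depend on $R$ and $\varepsilon$.

{\em Step 1: truncation.} Since $v\to0$ and $1/n\le Cv$, Lemmas~\ref{stab}, \ref{lin} and \ref{ulem} give
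\begin{equation}\label{step1}
|\Delta_n-\G(D^R)|+\sum_i\left|\E[u_i(q^i_0)]-\G(w^Rq^i)\right|\le Ce^{-R/2}v+o(v).
\end{equation}

{\em Step 2: separating large and small streams.} Let
\[B_i=\{q^i_{-R}>\varepsilon\},\qquad B=\bigcup_iB_i,\qquad E_i=B_i\setminus\bigcup_{j\ne i}B_j.\]
By \eqref{decay}, $\sum_i\P(B_i)=O(v)$. Put
\[H^i=w^Rq^i1_{B_i},\qquad J^i=w^Rq^i1_{B_i^c},\qquad J=\sum_i(J^i-\E[J^i]).\]
Then $|H^i|_*\le C_R1_{B_i}$, and
\[D^R-1_{B^c}J-\sum_i1_{E_i}H^i=1_BJ+\sum_i1_{B_i\setminus E_i}H^i-\sum_i\E[H^i].\]

We claim that each of the three terms on the right has norm $O(v)$. For the third this is clear. If $Y=\sum_i1_{B_i}$, then the squared norm of the second is at most
\[C_R\E[Y^2;Y\ge2]\le C_R\E[Y(Y-1)]\le C_R\Big(\sum_i\P(B_i)\Big)^2.\]
For the first, note that on $B_i$ we have $J=\sum_{j\ne i}(J^j-\E[J^j])-\E[J^i]$. This process is independent of $B_i$, and by Doob's inequality its squared norm is $O(v+n^{-2})=O(v)$. Hence $\|1_BJ\|^2\le\sum_i\P(B_i)\,O(v)=O(v^2)$, which proves the claim.

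Lemma~\ref{stab} and \eqref{cells} now give
\[\G(D^R)=\G(1_{B^c}J)+\sum_i\G(1_{E_i}H^i)+O(v^{3/2}).\]
We use Lemma~\ref{stab} twice more. First, $\G(1_{B^c}J)=\G(J)+O(v^{3/2})$. Second, $\P(B_i\setminus E_i)\le\P(B_i)\P(B)$, so
\[|\G(1_{E_i}H^i)-\G(H^i)|\le C_R\P(B_i)\sqrt{\P(B)}.\]
Also, $\G(w^Rq^i)=\G(H^i)+\G(J^i)$ by \eqref{cells}. The terms $\G(H^i)$ therefore cancel, and
\begin{equation}\label{step2}
\G(D^R)-\sum_i\G(w^Rq^i)=\G(J)-\sum_i\G(J^i)+O(v^{3/2}).
\end{equation}

{\em Step 3: the small streams.} Let $M^i=q^i1_{B_i^c}$. By Lemma~\ref{basic}(i) and \eqref{decay},
\[\E[(M^i_R)^4]\le C_R\E[(q^i_{-R})^4;B_i^c]\le C_R\varepsilon^2v_i,\]
and $M^i$ satisfies the hypotheses of Lemma~\ref{small} with $b=v_i$ and $\zeta=\varepsilon^2$. By independence, $M=\sum_i(M^i-\E[M^i])$ satisfies them with $b=v$ and $\zeta=\varepsilon^2+v$. Moreover,
\[0\le\sum_i\E[(M^i_0)^2]-\E[M_0^2]=\sum_i\E[M^i_0]^2\le c^2/n.\]
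Consequently,
\[\Big|\G(J)-\sum_i\G(J^i)\Big|\le\kappa c^2/n+C_R(\varepsilon^2+v)^{1/9}v.\]
Together with \eqref{step1} and \eqref{step2}, this bounds the error in \eqref{add} by
\[\kappa c^2/n+\left(Ce^{-R/2}+C_R\varepsilon^{2/9}+o(1)\right)v.\]
Letting $n\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$ completes the proof.
\end{proof}

\begin{remark}
The proof also indicates how to stop. If one stream is still likely to be unchanged at time $t_n-R$, one follows that stream alone and solves \eqref{u}. If there is no such stream, one looks at the data once more just before $t_n$, and shifts the alarm in proportion to the deviation of $\sum_iq^i$ from its mean.
\end{remark}

\section{The threshold}\label{s4}

From now on, all streams have the same fixed pair of laws, with $I>0$, and constants may depend on these laws. Recall that $\lambda=1$.

The integral $\int_0^\infty e^{\xi_s}ds$ of a L\'evy process is almost surely finite if $\xi$ drifts to $-\infty$, and almost surely infinite otherwise \cite[Theorem 1]{BY}. Since $\E_0[\xi_1]=1-I$, we have $A_\infty<\infty$ precisely when $I>1$.

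Let $V(q_1,\dots,q_k)$ be the cost \eqref{V} for $k$ streams started at $q_1,\dots,q_k$. The risk of a fixed rule is affine in each $q_i$, so $V$ is concave in each variable; in the Brownian case this is the concavity theorem of \cite{EW}. Being bounded, $V$ is thus continuous on $(0,1)^k$. Furthermore,
\begin{equation}\label{remove}
-cq_1\le V(q_1,q_2,\dots,q_k)-V(q_2,\dots,q_k)\le q_1.
\end{equation}
Indeed, ignoring the first stream adds at most $q_1$ to the false alarm probability and does not increase the delay. Conversely, an observer of the other streams can simulate the first one. This does not increase the false alarm probability, and it adds at most $\E[\theta_1]=q_1$ to the expected delay. By \eqref{remove}, $V$ extends to summable sequences.

\begin{theorem}\label{threshold}
\begin{itemize}
\item[(i)] If $I\le1$, then $\Delta_n\to0$. More precisely,
\[\Delta_n\sim n\E[u(q_{t_n})]\asymp\E_0\left[\frac1{1+A_{t_n}}\right]=n^{-\beta+o(1)},\]
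where $\beta=\max_{0\le z\le1}\left(z-\log\E_0[L_1^{-z}]\right)$.
\item[(ii)] If $I>1$, then $\Delta_n$ converges to a limit $\Delta_\infty>0$. Moreover,
\[\lim_{n\to\infty}V_n=\lim_{R\to\infty}\E[V(\mathbf q^R)],\]
where $\mathbf q^R$ is a Poisson point process on $(0,1)$ with intensity $ce^Rq^{-1}\iota(dq)$, and $\iota$ is the $\P_0$-law of $1/(1+A_\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{basic}(ii), $v(n)\sim c\,\E_0[1/(1+A_{t_n})]$, which tends to zero. Let $\psi(z)=\log\E_0[e^{-z\xi_1}]$, and let $z$ minimise $\psi$ on $[0,1]$, so that $\psi(z)=-\beta$. We have
\[(1+A_t)^{-1}\le\Big(\int_{t-1}^te^{\xi_s}ds\Big)^{-z}\le\int_{t-1}^te^{-z\xi_s}ds\]
by Jensen's inequality. Hence $\E_0[1/(1+A_t)]\le Ce^{-\beta t}$.

For the converse, let $\P^z$ have density $e^{-z\xi_t+\beta t}$ with respect to $\P_0$ on $\F_t$. Under $\P^z$, the L\'evy process $\xi$ has mean rate $m=-\psi'(z)$. Since $\psi'(0)=I-1\le0$, we have $m\ge0$ and $(1-z)m=0$. By the law of large numbers,
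\[e^{z\xi_t}/(1+A_t)=e^{(z-1)mt+o(t)}=e^{o(t)}\qquad\P^z\text{-a.s.}\]
Therefore
\[\E_0[1/(1+A_t)]=e^{-\beta t}\E^z[e^{z\xi_t}/(1+A_t)]\ge e^{-\beta t-o(t)},\]
and so $v(n)=n^{-\beta+o(1)}$. Jensen's inequality also gives $\beta\le1-I<1$. Thus $nv(n)\to\infty$, and Theorem~\ref{main} applies.

(ii) Let $t=t_n-R$. The best cost among rules that do not stop before $t$ equals
\[c\,\E[(t-\Theta)^+]+\E[V(q^1_t,\dots,q^n_t)].\]
Replacing $\tau$ by $\tau\vee t$ adds at most $c\,\E[(t-\Theta)^+]$ to the cost. Hence
\begin{equation}\label{sand}
0\le V_n-\E[V(q^1_t,\dots,q^n_t)]\le c\,\E[(t-\Theta)^+]\le c\int_{ne^{-t}}^\infty\frac{e^{-x}}x\,dx,
\end{equation}
where $ne^{-t}\to ce^R$.

By Lemma~\ref{basic}(ii), the measures $nq\,\P(q_t\in dq)$ converge weakly to $ce^R\iota$. Let $\varepsilon>0$ not be an atom of $\iota$. The points $q^i_t$ above $\varepsilon$ then converge in law to the points of $\mathbf q^R$ above $\varepsilon$. The expected sum of the remaining points tends to $ce^R\iota((0,\varepsilon])$, which is small for small $\varepsilon$. By continuity and \eqref{remove}, $\E[V(q^1_t,\dots,q^n_t)]\to\E[V(\mathbf q^R)]$. Letting $R\to\infty$ in \eqref{sand} shows that both limits in (ii) exist and agree.

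It remains to show that $\Delta_\infty>0$. In state $\mathbf q=(q_j)$, waiting for a time $h$ instead of stopping reduces the cost by
\[U_h(\mathbf q)=\prod_j(1-e^{-h}q_j)-\prod_j(1-q_j)-c\int_0^h\prod_j(1-e^{-s}q_j)\,ds.\]
Making this choice optimally at $t_n$ gives $\Delta_n\ge\E[U_h(q^1_{t_n},\dots,q^n_{t_n})^+]$. The function $U_h$ is bounded and Lipschitz in $\ell^1$, so the argument above yields $\Delta_\infty\ge\E[U_h(\mathbf q^0)^+]$. The derivative of $U_h$ at $h=0$ is
\[\prod_j(1-q_j)\Big(\sum_j\frac{q_j}{1-q_j}-c\Big).\]
At $\mathbf q^0$ this is positive with positive probability, since a Poisson process can have arbitrarily many points in a set of positive intensity. Thus $\Delta_\infty>0$.
\end{proof}

The failure in case (i) is due neither to the form of the cost nor to the need to decide in real time. Let $\Theta_r=\inf\{t:N_t<r\}$ be the $r$th last change-point, so that $\Theta_1=\Theta$.

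\begin{proposition}
If $I\le1$, then for fixed $r\ge1$ and $s\in\mathbb R$,
\[\P(\Theta_r\le\log n+s\,|\,\F_\infty)\to\exp(-e^{-s})\sum_{j<r}\frac{e^{-js}}{j!}\]
in probability.
\end{proposition}

\begin{proof}
Let $t=\log n+s$ and $\hat q^i=\P(\theta_i>t|\F_\infty)$, and consider one stream. Given $\{\theta\le t\}$, its increments after $t$ have law $\P_1$. Given $\{\theta>t\}$, they have a law $Q$ that does not depend on $t$ and is a mixture of laws equivalent to $\P_1$. In both cases they are independent of $\F_t$. Thus $\hat q/(1-\hat q)=H/\Phi_t$, where $H$ is the density $dQ/d\P_1$ evaluated at these increments.

Given $\{\theta>t\}$, the variable $H$ has a fixed law, while $\Phi_t$ has the $\P_0$-law of $A_t$ and so tends to infinity in probability. Hence
\[n\E[\hat q^{\,2}]=e^{-s}\E[\hat q\,|\,\theta>t]\to0.\]
It follows that $\sum_i(\hat q^i)^2\to0$ and $\sum_i\hat q^i\to e^{-s}$ in probability. Given $\F_\infty$, the count $N_t$ is a sum of independent indicators with means $\hat q^i$, so the Poisson approximation gives the result.
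\end{proof}

\section{Brownian streams}\label{s5}

In the model of \cite{EW}, with $\gamma=\mu^2$, we have $\xi_t=(1-\gamma/2)t+\sqrt\gamma\,W_t$ under $\P_0$. Put
\[\nu=\frac2\gamma-1,\qquad f(y)=(1+y)\,u\Big(\frac1{1+y}\Big).\]
By Lemma~\ref{ulem}, $f$ is continuous on $(0,\infty)$, $f(y)\asymp1/(1+y)$, and $yf(y)\to\kappa$ as $y\to\infty$. We denote by $K_0$ the modified Bessel function of the second kind.

\begin{theorem}\label{five}
As $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] If $\gamma>2$, then $\Delta_n\to\Delta_\infty(\gamma)>0$, and $\Delta_\infty(\gamma)\asymp\gamma-2$ as $\gamma\downarrow2$.
\item[(ii)] If $\gamma=2$, then
\[\Delta_n\sim\frac c{\sqrt{\pi\log n}}\int_0^\infty f(y)e^{-1/y}\frac{dy}y.\]
\item[(iii)] If $2/3<\gamma<2$, then
\[\Delta_n\sim\frac{8c\,\mathcal J}{\sqrt{2\pi\gamma^3}}\Big(\frac cn\Big)^{(2-\gamma)^2/(8\gamma)}(\log n)^{-3/2},\]
where
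\[\mathcal J=\int_0^\infty\!\!\int_{\mathbb R}f(4y/\gamma)\exp\Big(\nu x-\frac{1+e^{2x}}{2y}\Big)K_0(e^x/y)\,dx\,\frac{dy}y\in(0,\infty).\]
\item[(iv)] If $\gamma=2/3$, then $\Delta_n\sim\frac12e^{-c}(c/n)^{1/3}(3\pi\log n)^{-1/2}$.
\item[(v)] If $0<\gamma<2/3$, then $\Delta_n\sim\frac12e^{-c}(1-\frac32\gamma)(c/n)^{1-\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\gamma\le2$, Theorem~\ref{threshold} and Lemma~\ref{basic}(ii) give
\[\Delta_n\sim c\,\E_0[f(A_{t_n})],\qquad e^{-t_n}\sim c/n.\]
Let $B$ be a standard Brownian motion and $A^{(\nu)}_T=\int_0^Te^{2(B_s+\nu s)}ds$. By scaling, $A_t$ has the law of $(4/\gamma)A_T^{(\nu)}$ with $T=\gamma t/4$. We use three classical identities, see \cite{MY}.
\begin{itemize}
\item[(a)] (Dufresne) For $m>0$, $A_\infty^{(-m)}$ has the law of $1/(2\Gamma_m)$, where $\Gamma_m$ is a standard gamma variable with shape $m$.
\item[(b)] (Bougerol) $\sinh B_T$ has the law of $(A_T^{(0)})^{1/2}$ times an independent standard normal variable.
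\item[(c)] (Yor) The pair $(A_T^{(\nu)},B_T+\nu T)$ has density
\[y^{-1}\exp\Big(\nu x-\frac{\nu^2T}2-\frac{1+e^{2x}}{2y}\Big)\vartheta(e^x/y,T)\]
at $(y,x)$, where
\[\vartheta(r,T)=\frac{re^{\pi^2/(2T)}}{\sqrt{2\pi^3T}}\int_0^\infty e^{-z^2/(2T)-r\cosh z}\sinh z\,\sin(\pi z/T)\,dz.\]
\end{itemize}

{\em Case (iii).} We have $|\sin(\pi z/T)|\le\pi z/T$ and
\[r\int_0^\infty z\sinh z\,e^{-r\cosh z}dz=K_0(r).\]
Hence $\sqrt{2\pi T^3}\,\vartheta(r,T)$ is at most $e^{\pi^2/(2T)}K_0(r)$, and it converges to $K_0(r)$ as $T\to\infty$. For $\nu>0$, the substitution $e^x=z\sqrt y$ and the bound $K_0(r)\le C(1+\log^+(1/r))$ give
\begin{equation}\label{dom}
\int_{\mathbb R}e^{\nu x-e^{2x}/(2y)}K_0(e^x/y)\,dx\le Cy^{\nu/2}(1+\log^+y).
\end{equation}
Thus $\mathcal J<\infty$ for $0<\nu<2$, that is, for $2/3<\gamma<2$. By dominated convergence,
\[\E_0[f(A_t)]\sim\mathcal J(2\pi T^3)^{-1/2}e^{-\nu^2T/2},\]
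which is (iii).

{\em Case (ii).} Write $A=A_T^{(0)}$. Comparing densities in (b), we find for $z\ge0$ that
\[\sqrt T\,\E\big[A^{-1/2}e^{-z/(2A)}\big]=(1+z)^{-1/2}\exp\big(-\operatorname{arsinh}^2(\sqrt z)/(2T)\big).\]
As $T\to\infty$, the right side tends to
\[(1+z)^{-1/2}=(2\pi)^{-1/2}\int_0^\infty y^{-3/2}e^{-(1+z)/(2y)}dy.\]
Differentiation at $z=0$ gives $\sqrt T\,\E[A^{-3/2}]=1+1/T$, which provides uniform integrability. The continuity theorem for Laplace transforms now yields
\begin{equation}\label{crit}
\sqrt{2\pi T}\,\E[g(A_T^{(0)})]\to\int_0^\infty g(y)e^{-1/(2y)}\frac{dy}y
\end{equation}
for every continuous $g$ with $|g(y)|\le C/y$. Taking $g(y)=f(2y)$ and $T=t/2$ proves (ii).

{\em Cases (iv) and (v).} Here $\nu\ge2$. Time reversal and Girsanov's theorem give
\[\E[1/A_T^{(\nu)}]=e^{(2-2\nu)T}\E[1/A_T^{(2-\nu)}].\]
For $\nu>2$, the last expectation tends to $2(\nu-2)$ by (a). For $\nu=2$, it is asymptotic to $2(2\pi T)^{-1/2}$ by \eqref{crit}. Therefore
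\[\E_0[1/A_t]\sim\begin{cases}(1-\frac32\gamma)e^{-(1-\gamma)t}&\gamma<2/3,\\(3\pi t)^{-1/2}e^{-t/3}&\gamma=2/3.\end{cases}\]
For fixed $y$, (c) and \eqref{dom} give $\E_0[1/A_t;A_t\le y]=O(T^{-3/2}e^{-\nu^2T/2})$. This is negligible, because $\nu^2/2\ge2\nu-2$. Hence $\E_0[f(A_t)]\sim\kappa\,\E_0[1/A_t]$, and (iv) and (v) follow.

{\em Case (i).} The limit exists and is positive by Theorem~\ref{threshold}. By (a), $A_\infty$ has the law of $2/(\gamma\Gamma_m)$ with $m=1-2/\gamma$. Thus
\[v(n)\to v_\infty(\gamma):=c\,\E\left[\frac{\gamma\Gamma_m}{2+\gamma\Gamma_m}\right],\]
and $v_\infty(\gamma)\asymp\gamma-2$ as $\gamma\downarrow2$. Given $\gamma_j\downarrow2$, choose $n_j\to\infty$ so fast that
\[\Delta_{n_j}\sim\Delta_\infty(\gamma_j),\qquad v(n_j)\sim v_\infty(\gamma_j),\qquad n_jv(n_j)\to\infty.\]
Theorem~\ref{main} allows the laws to depend on $n$, so it gives $\Delta_\infty(\gamma_j)\asymp v_\infty(\gamma_j)$.
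\end{proof}

\section{Intermediate change-points}\label{s6}

Let $V_{n,r}$ be the cost \eqref{V} with $\Theta_r$ in place of $\Theta$, and let $V^0_{n,r}$ be the cost of the best deterministic time. These problems interpolate between the problems (QD2) and (QD1) of \cite{EW}, which correspond to $r=1$ and $r=n$. We return to general L\'evy streams.

\begin{theorem}\label{inter}
Let $r\to\infty$ and $r/n\to\rho\in[0,1)$, and put
\[\sigma^2=1-\E_0\left[\frac1{1+A_{\log(1/\rho)}}\right].\]
Then
\[V_{n,r}\sim c\,\sigma\sqrt{\frac{\log r}r},\qquad V^0_{n,r}\sim c\sqrt{1-\rho}\,\sqrt{\frac{\log r}r}.\]
In particular, if $\rho=0$, then $V_{n,r}/V_{n,r}^0\to\sigma$, and $\sigma=1$ if and only if $I\le1$.
\end{theorem}

\begin{proof}
We measure time from $\log(n/r)$ and write $\delta=\sqrt{r^{-1}\log r}$. Before this shift, $\Theta_r$ is a sum of independent exponential variables with rates $r,\dots,n$. After the shift we therefore have $\E|\Theta_r|=O(r^{-1/2})=o(\delta)$.

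The conditional mean and variance of $N_s$ are
\[Q_s=\sum_iq^i_s,\qquad S_s=\sum_iq^i_s(1-q^i_s).\]
Fix a small $\varepsilon>0$. For small $\eta>0$, the martingales $M^i_s=e^sq^i_s$ are bounded by $e$ on $[-\eta,\eta]$ and have mean $r/n$. By Doob's inequality,
\[Z:=\sup_{|s|\le\eta}|e^sQ_s-r|\quad\text{satisfies}\quad\E[Z^2]=O(r).\]

We claim that $\eta$ can be chosen so that, outside an event of probability $O(1/r)$,
\begin{equation}\label{S}
|S_s-\sigma^2r|\le\varepsilon\sigma^2r\quad\text{for all }|s|\le\eta.
\end{equation}
By Lemma~\ref{basic}(ii), $(n/r)\E[(M^i_{\pm\eta})^2]\to1-\sigma^2$ as $n\to\infty$ and then $\eta\to0$. The process $\sum_i(M^i_s)^2$ is a submartingale. It dominates the martingale
\[\sum_i\left(2M^i_sM^i_{-\eta}-(M^i_{-\eta})^2\right),\]
which has mean $n\E[(M^1_{-\eta})^2]$. Both processes have variance $O(r)$ at $s=\eta$. Doob's inequality thus controls $\sum_i(M_s^i)^2$ from above and from below, and \eqref{S} follows since $S_s=Q_s-e^{-2s}\sum_i(M^i_s)^2$.

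{\em Upper bound.} Let $b=(1+\varepsilon)\sigma r\delta$ and
\begin{equation}\label{rule}
\tau=\eta\wedge\inf\{s\ge0:Q_s\le r-b\}.
\end{equation}
For $0\le s<\tau$ we have $r-b<e^{-s}(r+Z)$. Hence $\tau\le(b+Z)/(r-b)$, and the expected delay is at most $(1+\varepsilon+o(1))\sigma\delta$. Outside an event of probability $O(1/r)$, we have $Q_\tau\le r-b$ and $S_\tau\le(1+\varepsilon)\sigma^2r$. When these two inequalities hold, Bernstein's inequality gives
\[\P(N_\tau\ge r|\F_\tau)\le\exp\Big(-\frac{b^2}{2S_\tau+2b/3}\Big)\le r^{-(1+\varepsilon/2)/2}\]
for large $r$. The false alarm probability is thus $o(\delta)$.

{\em Lower bound.} We use Kolmogorov's converse exponential inequality \cite[Theorem 5.2.2]{St}. It states that a sum of independent centred variables bounded by $1$, with total variance $S$, exceeds $x\sqrt S$ with probability at least $e^{-(1+\varepsilon)x^2/2}$, provided that $x$ and $\sqrt S/x$ are large enough in terms of $\varepsilon$.

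Let $\tau$ have cost $O(\delta)$. Then
\[\P(\tau<-\eta)\le\P(\tau<\Theta_r)+\P(\Theta_r<-\eta)\to0.\]
Let $E\in\F_\tau$ be the event on which
\[-\eta\le\tau\le(1-2\varepsilon)\sigma\delta,\qquad r-Q_\tau\le(1-\varepsilon)\sigma r\delta,\qquad|S_\tau-\sigma^2r|\le\varepsilon\sigma^2r.\]
On $E$, the converse inequality with $x=(1-\varepsilon)\sigma r\delta/\sqrt{S_\tau}$ gives
\[\P(N_\tau\ge r|\F_\tau)\ge r^{-(1-\varepsilon^2)/2}.\]
This is much larger than $\delta$, so $\P(E)\to0$.

For $|\tau|\le\eta$ we have $r-Q_\tau\le r\tau+eZ$, and $Z=o(r\delta)$ in probability. Together with \eqref{S}, this shows that the first condition in $E$ implies the other two, outside an event of vanishing probability. Hence $\P(\tau\le(1-2\varepsilon)\sigma\delta)\to0$, and the expected delay is at least $(1-2\varepsilon-o(1))\sigma\delta$.

Letting $\varepsilon\to0$ proves the formula for $V_{n,r}$. The proof did not use $I>0$. Applied with $\P_1=\P_0$, where $A_t=e^t-1$, it gives the formula for $V^0_{n,r}$.
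\end{proof}

The rules \eqref{rule} are asymptotically optimal if $\varepsilon$ and $\eta$ tend to zero slowly enough. For Brownian streams and $\rho=0$, Dufresne's identity makes the transition explicit. With $y=2\lambda/\mu^2$,
\[\lim\Big(\frac{V_{n,r}}{V^0_{n,r}}\Big)^2=\begin{cases}1&y\ge1,\\[2pt]\E\left[\dfrac{y}{y+\Gamma_{1-y}}\right]=y^{1-y}e^y\displaystyle\int_y^\infty x^{y-1}e^{-x}dx&y<1.\end{cases}\]

\begin{thebibliography}{99}

\bibitem{BP}
Bayraktar, E. and Poor, H.V. Quickest detection of a minimum of two Poisson disorder times. {\em SIAM J. Control Optim.} 46 (2007), 308--331.

\bibitem{BBM}
Ben Arous, G., Bogachev, L. and Molchanov, S. Limit theorems for sums of random exponentials. {\em Probab. Theory Related Fields} 132 (2005), 579--612.

\bibitem{BY}
Bertoin, J. and Yor, M. Exponential functionals of L\'evy processes. {\em Probab. Surv.} 2 (2005), 191--212.

\bibitem{BH}
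B\"oinghoff, C. and Hutzenthaler, M. Branching diffusions in random environment. {\em Markov Process. Related Fields} 18 (2012), 269--310.

\bibitem{C}
Chan, H.P. Optimal sequential detection in multi-stream data. {\em Ann. Statist.} 45 (2017), 2736--2763.

\bibitem{CL}
Chen, Y. and Li, X. Compound sequential change-point detection in parallel data streams. {\em Statist. Sinica} 33 (2023), 453--474.

\bibitem{DPS}
Dayanik, S., Poor, H.V. and Sezer, S. Multisource Bayesian sequential change detection. {\em Ann. Appl. Probab.} 18 (2008), 552--590.

\bibitem{DEW}
Doerks, H., Ekstr\"om, E. and Wang, Y. The relative efficiency of sequential tests. arXiv:2603.00216 (2026).

\bibitem{EW}
Ekstr\"om, E. and Wang, Y. Multi-dimensional sequential testing and detection. arXiv:2009.02226 (2020).

\bibitem{EP}
Ernst, P.A. and Peskir, G. Quickest real-time detection of a Brownian coordinate drift. {\em Ann. Appl. Probab.} 32 (2022), 2652--2670.

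\bibitem{HK}
Halme, T. and Koivunen, V. Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008 (2026).

\bibitem{KT}
Kawazu, K. and Tanaka, H. On the maximum of a diffusion process in a drifted Brownian environment. {\em S\'eminaire de Probabilit\'es XXVII}, 78--85, Springer, 1993.

\bibitem{LX}
Li, Z. and Xu, W. Asymptotic results for exponential functionals of L\'evy processes. {\em Stochastic Process. Appl.} 128 (2018), 108--131.

\bibitem{MY}
Matsumoto, H. and Yor, M. Exponential functionals of Brownian motion, I: Probability laws at fixed time. {\em Probab. Surv.} 2 (2005), 312--347.

\bibitem{S}
Shiryaev, A.N. Two problems of sequential analysis. {\em Cybernetics} 3 (1967), 63--69.

\bibitem{St}
Stout, W.F. {\em Almost sure convergence.} Academic Press, New York, 1974.

\bibitem{TV}
Tartakovsky, A.G. and Veeravalli, V.V. General asymptotic Bayesian theory of quickest change detection. {\em Theory Probab. Appl.} 49 (2005), 458--497.

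\bibitem{XS}
Xie, Y. and Siegmund, D. Sequential multi-sensor change-point detection. {\em Ann. Statist.} 41 (2013), 670--692.

\end{thebibliography}
\end{document}
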